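# A Cliff in the Pareto Frontier of Feature Learning: Linear Data or Kernel-Sized Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelman, Goel, Kakade, Malach and Zhang proposed offline sparse parity learning as a model of how data, width, time and luck substitute for one another in deep learning. This work determines where the substitution stops. Consider a two-layer network learning a $k$-sparse parity on $n$ bits from at most $n^{1-\Omega(1)}$ examples. We prove that gradient descent then needs width $n^{k-o(1)}$ to reach nontrivial hinge or square loss, essentially as much as a model with frozen features. The bound holds for exact gradients, every target- and data-independent initialization, every Lipschitz activation and any number of passes over the data, provided the weights are polynomially bounded. Both exponents are optimal: logarithmically many examples suffice at width $O(n^k)$, and $O(n)$ examples suffice at width $2k+2$ with a specially designed schedule. The data–width frontier of gradient descent is therefore L-shaped. In particular, the smooth small-sample tradeoffs that have been obtained by truncating gradients are impossible for plain gradient descent.

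## 1 Introduction

Much of the practice of deep learning assumes that resources can be exchanged. A practitioner who is short of data tries a wider model, a longer run, or a better initialization.

Edelman et al. (2023) made this precise for the problem of learning a parity of $k$ out of $n$ bits. They proved a statistical query (SQ) lower bound of order $n^k$ on a product of four resources: model size, iterations, squared gradient precision and inverse success probability. They also showed that an $s$-sparse initialization lets a network of width $r\approx(n/s)^k$ learn from $m\approx n^2s^{k-1}$ examples. They remark that truncating small gradient coordinates removes the factor $n^2$. This gives a smooth curve that runs all the way down to logarithmic sample size.

These results leave open how far the curve can be improved, and whether truncation is only a convenience of the analysis. The SQ bound represents data by the size of an adversarial perturbation, and it is vacuous once training lasts $n^k$ steps. We ask: *when gradient descent runs on an actual sample for as long as it likes, how much width does that sample save?*

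Our contributions are the following.

**A lower bound that time cannot overcome.** A sample of size $n^{0.99}$ saves no polynomial factor in width. This holds for every initialization scheme, including schemes designed with the parity problem in mind (Theorem 1). For the sparse schemes of Edelman et al. we prove sharper bounds that allow unbounded weights (Theorem 2).

**Matching upper bounds.** Two steps of gradient descent learn from $O(\log n)$ examples at width $O(n^k)$ (Theorem 3). With a designed initialization and schedule, SGD learns from $O(n)$ examples at constant width (Theorem 4). Together these results determine the frontier at the level of exponents.

**Informal Theorem.** *Fix $k\ge2$ and $a,b>0$. Train a two-layer ReLU network of width $n^b$ on $n^a$ examples, using (stochastic) gradient descent with weight decay and polynomially bounded weights. If $a>1$ or $b>k$, then some initialization and schedule achieve vanishing hinge loss on every $(n,k)$-parity. If $a<1$ and $b<k$, then every initialization and schedule have hinge loss $1-o(1)$ on almost every $(n,k)$-parity.*

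The obstruction is neither statistical nor computational. A sample of size $O(k\log n)$ identifies the target, and our bound continues to hold if the algorithm is told the target after initialization. The difficulty is that gradient descent can move a neuron only along the training inputs, and these directions do not suffice to express the answer.

### 1.1 Related work

**Resource tradeoffs for sparse parity.** Barak et al. (2022) showed that narrow networks learn sparse parities by amplifying a Fourier gap, and Edelman et al. (2023) extended this to the tradeoffs above. The closest later work is that of Singh et al. (2026). For learners that see gradients up to adversarial error $\tau$ and do not move on zero feedback, they identify a critical effective width $\widetilde\Theta(n^{k-1}\tau^2)$. Their upper bound thresholds gradient coordinates. Under the usual reading $m=\tau^{-2}$, their frontier is $r\approx n^{k-1}/m$. For gradient descent on a sublinear sample, our lower bound is larger by a factor of about $nm$.

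**Lower bounds for exact gradients.** The use of the span of the data as an obstruction goes back to Warmuth and Vishwanathan (2005). It was extended to single nonlinear neurons by Dereziński and Warmuth (2014), and to two-layer *linear* networks with arbitrary initialization by Warmuth et al. (2021). Bounds for wide nonlinear networks have instead used rotation invariance of the initialization (Ng, 2004; Li et al., 2021; Warmuth et al., 2021), which sparse schemes break. Barzilai and Shamir (2026) analyze unperturbed SGD with fresh examples and i.i.d. initial weights. Our bound permits data reuse and assumes no symmetry of the initialization.

**Fixed features.** Linear prediction over fixed features needs dimension $\Omega(n^k)$ for the square loss (Kamath et al., 2020). For the hinge loss, Daniely and Malach (2020) and Barak et al. (2022) bound a product of dimension and norm. These bounds do not apply here, since every neuron can move a long way in an $m$-dimensional subspace.

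Appendix A credits the sources of our techniques.

## 2 Background

### 2.1 Parities and losses

For $S\subseteq[n]$ with $|S|=k$, let $\chi_S(x)=\prod_{i\in S}x_i$. The training inputs $x_1,\dots,x_m$ are independent and uniform on $\{\pm1\}^n$. They form the rows of a matrix $X$, and their labels are $y_i=\chi_S(x_i)$. The population hinge loss is
$$L_S(f)=\mathbb E_x\,(1-\chi_S(x)f(x))_+ .$$
The zero predictor has loss $1$. Throughout, $k$ is fixed, $m\ge1$, logarithms are natural, and $C_k$ denotes a constant depending only on $k$.

### 2.2 Networks, and what gradient descent can reach

A two-layer network of width $r$ computes
$$f(x)=\sum_{j=1}^r u_j\,\sigma(w_j\cdot x+b_j)+\beta .$$
Unless stated otherwise, $\sigma$ is any $1$-Lipschitz function with $|\sigma(0)|\le1$. A training step is
$$\theta\leftarrow(1-\lambda)\theta-\eta\nabla_\theta\widehat L,$$
where $\widehat L$ is the loss on a batch of training examples. As in Edelman et al., $\eta$ and $\lambda$ may differ between steps and between the four parameter groups $W,b,u,\beta$.

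The gradient with respect to $w_j$ is a linear combination of training inputs. Hence, if $W^0$ is the initial first layer, every iterate satisfies
$$w_j=c_jw_j^0+X^\top\alpha_j\qquad\text{for some }c_j\in\mathbb R,\ \alpha_j\in\mathbb R^m. \tag{1}$$

**Definition.** A network is *reachable* from $(W^0,X)$ if (1) holds for all $j$. It is *$B$-reachable* if, in addition, all entries of $u,b,\beta,w_j$ and $c_jw_j^0$ have absolute value at most $B$.

For $\lambda\in[0,1]$ we have $|c_j|\le1$, so the bound concerns only the initial and final weights. Reachability covers any training loss, batch order, momentum or line search, and any method of training $u,b,\beta$. It does not cover coordinatewise operations on the first layer, such as truncation or Adam.

## 3 Theory

### 3.1 Lower bound: no tradeoff below linear sample size

**Theorem 1.** *Fix $k\ge1$, $\gamma\in(0,1)$ and $\kappa\ge1$, and let $n$ be sufficiently large. Suppose that $m\le n^{1-\gamma}$ and $r\le n^{k-\gamma}$. Then, for every $W^0\in\mathbb R^{r\times n}$ and for independent uniform $S$ and $X$,*
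$$\mathbb E_{S,X}\ \inf\big\{L_S(f): f\text{ is }n^\kappa\text{-reachable from }(W^0,X)\big\}\ \ge\ 1-n^{-\gamma/5}.$$

The infimum is at most $1$. So, by Markov's inequality, with probability at least $1-n^{-\gamma/10}$ *every* such network has loss at least $1-n^{-\gamma/10}$. Conditioning extends the theorem to any random initialization that is independent of $(S,X)$. It has several further consequences.

- **Other losses.** A convex function $\ell\ge0$ with $\ell'(0)<0$ satisfies $\ell(t)\ge\ell(0)(1-at)_+$, where $a=|\ell'(0)|/\ell(0)$. Thus the square, logistic and exponential losses also remain at their trivial values, up to $o(1)$. Rescaling $f$ likewise rules out perfect accuracy with inverse-polynomial margin.
- **Luck.** Stacking the initializations shows that $K$ restarts on the same sample fail whenever $Kr\le n^{k-\gamma}$.
- **Injected noise.** For a fixed schedule, additive noise that is independent of $(S,X)$ can be absorbed into $W^0$.
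- **Truncation is essential.** Take $k\ge2$ and $s=n^a$ with $0<a<1/(k-1)$. The point $r=(n/s)^k$, $m=\widetilde O(s^{k-1})$ on the truncated curve of Edelman et al. lies in the forbidden region.

*Proof sketch.* Once the vector $Xx$ is revealed, (1) shows that neuron $j$ is a function of $w_j^0\cdot x$ alone. This vector carries only $O(m\log n)$ bits about $x$. Two difficulties remain.

First, the functions of $w_j^0\cdot x$ can span a large space, and large output weights amplify small approximation errors. We choose a small random set $J\supseteq S$ and average the network over the coordinates outside $J$, while holding $Xx$ fixed. This removes all frequencies of a neuron except those that resonate with a certain lattice. The resonant frequencies have only $O(\log n)$ additive generators. As a result, each averaged neuron lies in a space of polylogarithmic dimension, up to any inverse-polynomial error.

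Second, we need a dimension bound that survives conditioning on $Xx$. We refine the conditioning, at a constant-factor cost in entropy, until $x_J$ is subgaussian on every cell. On most cells, most parities then have small correlation with every polynomially bounded function in a space of dimension well below $|J|^k$.

For sparse initializations the averaging step is unnecessary, and the bound improves.

**Theorem 2.** *Let $n\ge2k$. Suppose that each row of $W^0$ either lies in $\{0,\pm1\}^n$ with at most $s$ nonzero entries, or has $s$ entries equal to $1$ and all others equal to some $\epsilon$. For every activation $\sigma$ and every $X$, the following hold, with infima over all reachable networks.*

*(a)* $\displaystyle\ \mathbb E_S\inf_f\mathbb E_x(f-\chi_S)^2\ge1-C_k\Big(\frac{m\log n}{n}+\frac{r(s+1)}{n^k}\Big).$

*(b) If $s<k$, then at every width,* $\displaystyle\ \mathbb E_S\inf_fL_S(f)\ge1-C_k\sqrt{\frac{m\log n}{n}}.$

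Part (b) concerns the "under-sparse" regime of Edelman et al., in which a lucky neuron starts on a subset of $S$. With $o(n/\log n)$ examples, plain gradient descent cannot complete such a lottery ticket, however many tickets it holds.

**Remark on the magnitude bound.** Theorem 1 needs some bound on the weights. Take $\sigma=\cos$ and a single vector $w^0$ with rationally independent entries. By Kronecker's theorem, multiples $cw^0$ come arbitrarily close to $\frac\pi2\mathbf 1_S$ modulo $2\pi$, and $\cos(\frac\pi2\mathbf 1_S\cdot x-\frac{\pi k}2)=\chi_S(x)$.

### 3.2 Upper bounds: the two arms of the frontier

Both results below use ReLU networks, the hinge loss and the update of Section 2.2, with $\eta\ge0$ and $\lambda\in[0,1]$. The initialization and schedule depend only on $n$ and $k$. On successful runs all weights are polynomially bounded, so these algorithms fall within the scope of Theorem 1.

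**Theorem 3 (wide network, small sample).** *Let $r=2^k\binom nk$ and $m\ge32\cdot4^k\log(200r)$. There is a $k$-sparse initialization of width $r$ such that, for every $S$, two steps of full-batch gradient descent give $L_S(f)=0$ with probability at least $0.99$.*

Edelman et al. anticipated a result of this kind for exact sparsity and left its construction open. In ours, one bias update scores every neuron, and weight decay switches off all neurons except those supported on $S$.

**Theorem 4 (narrow network, linear sample).** *There is an absolute constant $C$ such that the following holds for every fixed $k\ge2$ and all large $n$. There are an initialization of width $2k+2$ and a schedule of at most $n^C$ single-example SGD steps on $m=Cn$ examples such that, for every $S$, with probability at least $0.99$ the final network satisfies $\chi_S(x)f(x)\ge1-1/n$ for all $x$.*

*Proof sketch.* While its biases are large, the network is a perceptron. The schedule uses the binary digits of the perceptron's margin as memory. It reads in the sample, finds $S$ by Gaussian elimination, and writes $\mathbf 1_S$ into the first layer as a combination of training inputs. Weight decay then shrinks the biases, and the output layer is trained as usual.

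This schedule is artificial. It needs polynomially many bits of precision, which is why it can violate the SQ product bound. Its purpose is to show that no lower bound as general as Theorem 1 extends past linear sample size.

## 4 Conclusion

For two-layer networks trained by gradient descent, learning a sparse parity requires either $n^{1-o(1)}$ examples or $n^{k-o(1)}$ neurons, and each exponent is attained. Below linear sample size, a polynomial saving in width cannot come from a longer run or a better initialization. It requires a different update rule or architecture.

**Limitations.** Theorem 1 concerns depth two, fixed $k$ and convex losses. It does not rule out small constant classification error together with large hinge loss. Theorem 4 does not show that ordinary schedules succeed at constant width and linear sample size. We report no experiments.

# Appendix

## A Additional related work

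**Techniques.** Lemma 6 follows the idea of decomposing a measure into well-behaved pieces at small entropy cost (Austin, 2018; Eldan, 2018). The trace computation in Proposition 7 is the usual one in dimension lower bounds. The maximal dissociated set in Lemma 9 is a standard device in additive combinatorics and inverse Littlewood–Offord theory (Chang, 2002; Tao and Vu, 2009).

**Learning with linearly many examples.** Glasgow (2024) shows that ordinary SGD learns the case $k=2$ from $\widetilde O(n)$ examples. Suzuki et al. (2023) obtain nearly linear sample complexity for all $k$ with mean-field Langevin dynamics. The idea of making gradient descent simulate Gaussian elimination is due to Abbe and Sandon (2020) and Abbe et al. (2021), who encode the program in a special architecture. Theorem 4 encodes it in the step sizes of a standard one.

## B Proofs

### B.1 A dimension bound with side information

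**Lemma 5.** *Let $y\in\{\pm1\}$ and $g\in\mathbb R$ be random variables on a finite space, and let $\epsilon\ge0$. If $\mathbb E[yg]\le\epsilon\max(1,\mathbb E|g|)$, then $\mathbb E(1-yg)_+\ge1-3\epsilon$.*

*Proof.* Write $\ell=\mathbb E(1-yg)_+$ and $c=\mathbb E[yg]$. We may assume $\ell<1$, so that $c\ge1-\ell>0$. Since $|g|\le yg+2(1-yg)_+$, we have $\mathbb E|g|\le c+2$. Hence $\epsilon\ge c/(c+2)\ge(1-\ell)/3$. ∎

For a nonempty set $Q\subseteq\{\pm1\}^d$, write $\mathbb E_Q$ for the uniform average over $Q$, and let $\mu_Q=\mathbb E_Q\,x$.

**Lemma 6.** *Every partition of $\{\pm1\}^d$ into at most $e^H$ cells has a refinement $\mathcal Q$ such that:*

1. $\sum_{Q\in\mathcal Q}\Pr(Q)\|\mu_Q\|_2^2\le4H$;
2. *for every $Q\in\mathcal Q$, every unit vector $a$ and every $t>0$, we have $\Pr[a\cdot(x-\mu_Q)\ge t\mid Q]\le e^{1-t^2/4}$.*

*Proof.* Let $V(\mathcal Q)$ be the sum in item 1, and let $\mathrm{Ent}(\mathcal Q)$ be the Shannon entropy of the partition. For any cell, Jensen's inequality gives
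$$e^{\|\mu_Q\|^2}\le\mathbb E_Qe^{\mu_Q\cdot x}\le\frac{\mathbb Ee^{\mu_Q\cdot x}}{\Pr(Q)}\le \frac{e^{\|\mu_Q\|^2/2}}{\Pr(Q)}.$$
Thus $V\le2\,\mathrm{Ent}$ for every partition. Choose the refinement $\mathcal Q$ that minimizes $4\,\mathrm{Ent}-V$. Comparison with the original partition gives
$$V(\mathcal Q)\le4\,\mathrm{Ent}(\mathcal Q)-V(\mathcal Q)\le4H.$$

Let $p$ be the probability in item 2. It is less than $1$, because $a\cdot(x-\mu_Q)$ has mean zero on $Q$. If $p>0$, split $Q$ according to this event. The entropy increases by at most $\Pr(Q)\,p\log(e/p)$. The conditional mean on the event is at distance at least $t$ from $\mu_Q$, so $V$ increases by at least $\Pr(Q)\,pt^2$. Minimality gives $t^2\le4\log(e/p)$. ∎

We now fix the setting for the dimension bound. Let $J_1,\dots,J_k$ be disjoint blocks of $d$ coordinates each, with union $J$. For each $a\in[k]$, let $Z_a$ be a function of $x_{J_a}$ that takes at most $e^H$ values. Let $\mathcal F$ be a space of real functions on $\{\pm1\}^J$ of dimension at most $D$.

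Call $g$ *piecewise in $\mathcal F$* if it agrees with some member of $\mathcal F$ on each level set of $(Z_1,\dots,Z_k)$. A *transversal* is a set consisting of one coordinate from each block.

**Proposition 7.** *Let $S$ be a uniform transversal. The following hold, with infima over functions $g$ that are piecewise in $\mathcal F$.*

*(a) For $B\ge e^2$,*
$$\mathbb E_S\inf_{\|g\|_\infty\le B}L_S(g)\ge1-C_k\Big(\sqrt{H/d}+\sqrt{D(\log B)^k/d^k}\Big).$$

*(b)* $\ \mathbb E_S\inf_g\mathbb E(g-\chi_S)^2\ge1-C_k(H/d+D/d^k)$.

*(c) If $\mathcal F$ is spanned by functions that each ignore some block, then $\mathbb E_S\inf_gL_S(g)\ge1-C_k\sqrt{H/d}$.*

*Proof.* Apply Lemma 6 to the level sets of each $Z_a$. Fix a product cell $Q=Q_1\times\dots\times Q_k$ with mean $\mu$. All norms below are taken under the uniform measure on $Q$, under which the blocks are independent. Define
$$\tilde x=x-\mu,\qquad\tilde\chi_S=\prod_{i\in S}\tilde x_i,\qquad\nu_S=2^k\sum_{i\in S}|\mu_i|.$$
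Replacing one factor at a time shows that $\|\chi_S-\tilde\chi_S\|_\infty\le\nu_S$.

*Moments.* By item 2 of Lemma 6, a linear form in one block satisfies $\|a\cdot\tilde x\|_q\le C\sqrt q\,\|a\|_2$ for all $q\ge2$, with $C$ absolute. If the functions $h_i$ depend only on the other blocks, then conditioning and the triangle inequality in $L^{q/2}$ give
$$\Big\|\sum_i\tilde x_ih_i\Big\|_q\le C\sqrt q\,\Big\|\sum_ih_i^2\Big\|_{q/2}^{1/2}\le C\sqrt q\,\Big(\sum_i\|h_i\|_q^2\Big)^{1/2}.$$
By induction, every sum over transversals satisfies
$$\Big\|\sum_Sa_S\tilde\chi_S\Big\|_q\le(C\sqrt q)^k\|a\|_2. \tag{2}$$

*Correlations.* The vectors $(\mathbb E_Q[g\tilde\chi_S])_S$, for $g\in\mathcal F$, form a subspace of $\mathbb R^{d^k}$ of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto this subspace, and put
$$h_S=\sum_{S'}\Pi_{SS'}\tilde\chi_{S'}.$$
Then $\mathbb E_Q[g\tilde\chi_S]=\mathbb E_Q[gh_S]$ for all $g\in\mathcal F$. Also $\sum_{S'}\Pi_{SS'}^2=\Pi_{SS}$. Hölder's inequality and (2) therefore give
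$$\mathbb E_Q[g\chi_S]=\mathbb E_Q[g(\chi_S-\tilde\chi_S+h_S)]\le\epsilon_S\|g\|_{q/(q-1)}, \tag{3}$$
where $\epsilon_S=\nu_S+(C\sqrt q)^k\sqrt{\Pi_{SS}}$.

Item 1 of Lemma 6 and the bound $\operatorname{tr}\Pi\le D$ give
$$\mathbb E\,\nu_S^2\le C_kH/d,\qquad\mathbb E\,\Pi_{SS}\le D/d^k, \tag{4}$$
where the expectations are over $S$ and over the cell $Q$ containing a uniform point.

For (a), take $q=\log B$. Then
$$\|g\|_{q/(q-1)}\le B^{1/q}\|g\|_1^{1-1/q}\le e\max(1,\|g\|_1).$$
By (3) and Lemma 5, the hinge loss on $Q$ is at least $1-9\epsilon_S$.

For (b), take $q=2$. The square loss on $Q$ is at least $1-2\epsilon_S\|g\|_2+\|g\|_2^2\ge1-\epsilon_S^2$.

For (c), note that $\tilde\chi_S$ is orthogonal to every function that ignores a block. Thus $\mathbb E_Q[g\chi_S]\le\nu_S\|g\|_1$, and the hinge loss on $Q$ is at least $1-3\nu_S$.

None of these three bounds depends on $g$. Averaging them with (4) finishes the proof. ∎

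**Proof of Theorem 2.** Append an all-ones row to $X$. This only enlarges the reachable set. Since $\epsilon\mathbf 1$ now lies in the row span, we may assume that each $w_j^0$ lies in $\{0,\pm1\}^n$ and has at most $s$ nonzero entries.

Choose uniformly random disjoint blocks of size $d=\lfloor n/k\rfloor$. A uniform transversal of these blocks is a uniform $k$-set. Condition on the coordinates outside $J$. Put $Z_a=X_{J_a}x_{J_a}$, so that we may take $H=(m+1)\log(d+1)$.

On each level set $Xx$ is constant. By (1), neuron $j$ is then a function of $(w_j^0)_J\cdot x_J$, which takes at most $s+1$ values. The network is therefore piecewise in a fixed space of dimension at most $r(s+1)$. Proposition 7(b) gives (a). If $s<k$, each of these functions ignores a block, and Proposition 7(c) gives (b). ∎

### B.2 Averaging a neuron with arbitrary weights

In this subsection and the next, implied constants depend only on the fixed parameters, and $n$ is large. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the vectors involved. Set
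$$d=\lceil n^{1-\gamma/(2k)}\rceil,\qquad\rho=kd/n.$$
Choose disjoint blocks $J_1,\dots,J_k$ of size $d$ uniformly at random, independently of $X$, and let $J$ be their union.

If $I\subseteq[n]$ is a uniform set of fixed size and $a_i\ge0$, then Maclaurin's inequality gives
$$\mathbb E\prod_{i\in I}a_i\le\Big(\frac1n\sum_ia_i\Big)^{|I|}\le\exp\Big(\frac{|I|}n\sum_i(a_i-1)\Big). \tag{5}$$

For a vector $\xi$, define
$$\mathcal E(\xi)=\min\Big(\sum_i\sin^2\xi_i,\ \sum_i\cos^2\xi_i\Big).$$
Call $\xi\in\mathbb R^n$ *resonant* if $\mathcal E(\xi)\le\log^2n$. For fixed $J$ and $X$, put
$$z'=X_{J^c}x_{J^c},\qquad\varphi_\xi(z')=\mathbb E\big[e^{\mathrm i\,\xi_{J^c}\cdot x_{J^c}}\mid z'\big].$$

**Lemma 8.** *If $m\le n^{1-\gamma}$ and $\xi$ is not resonant, then $\mathbb E_{J,X,x}|\varphi_\xi(z')|$ is negligible.*

*Proof.* First fix $J$. Let $N=|J^c|\ge n/2$, and restrict all vectors and matrices to $J^c$. Given $X$ and $x$, draw $x'$ uniformly from the set $\{x':Xx'=Xx\}$. Then
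$$\mathbb E|\varphi_\xi|^2=\mathbb Ee^{\mathrm i\xi\cdot(x-x')}.$$
Let $A$ be the set of coordinates on which $x$ and $x'$ differ.

By Hoeffding's inequality, at most $2e^{-N/8}2^N$ points have Hamming distance from $x$ outside $[N/4,3N/4]$. Moreover, the average over $x$ of $2^N/|\{x':Xx'=Xx\}|$ equals the number of values of $Xx$. Hence
$$\Pr\big[|A|\notin[N/4,3N/4]\big]\le2e^{-N/8}(N+1)^m,$$
which is negligible.

Since $X$ is uniform, the law of $(x,x')$ is invariant under applying the same signed permutation to both points. Thus $x$ is uniform given $A$, and $A$ is uniform given its size. Put $c_i=\cos2\xi_i$, and let $e_a$ be the elementary symmetric polynomial of degree $a$. Then
$$\mathbb E\big[e^{\mathrm i\xi\cdot(x-x')}\,\big|\,|A|=a\big]=e_a(c)\Big/\binom Na .$$

Let $p=a/N\in[1/4,3/4]$. The $a$-th Fourier coefficient of the function $\phi\mapsto\prod_i(1-p+pc_ie^{\mathrm i\phi})$ is $p^a(1-p)^{N-a}e_a(c)$. Each factor satisfies
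$$|1-p+pc_ie^{\mathrm i\phi}|^2\le1-2p(1-p)(1-c_i\cos\phi).$$
So the product has modulus at most
$$\exp\Big(-p(1-p)\Big(N-\Big|\sum_ic_i\Big|\Big)\Big)\le e^{-\frac38\mathcal E(\xi_{J^c})}.$$
Since $a$ is a mode of the binomial distribution, $\binom Nap^a(1-p)^{N-a}\ge1/(N+1)$. It follows that
$$|e_a(c)|\Big/\binom Na\le(N+1)\,e^{-\frac38\mathcal E(\xi_{J^c})}.$$

Finally, average over $J$. We have $e^{-3t/8}\le1-t/4$ for $t\in[0,1]$. Apply (5) with $I=J^c$, once to the sines and once to the cosines. This gives
$$\mathbb E_Je^{-\frac38\mathcal E(\xi_{J^c})}\le2e^{-\mathcal E(\xi)/8}\le2e^{-(\log^2n)/8}.$$
Thus $\mathbb E|\varphi_\xi|^2$ is negligible, and so is $\mathbb E|\varphi_\xi|$. ∎

**Lemma 9.** *Let $v\in\mathbb R^n$, let $M\le n^{O(1)}$, and let $\kappa'>0$ be a constant. There is a space $\mathcal F(v,J)$ of real functions of $x_J$, with*
$$\mathbb E_J\dim\mathcal F(v,J)\le(\log n)^{O(1)},$$
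*that has the following property. For every integer $\omega$ with $|\omega|\le M$ and $\omega v$ resonant, some function $P_\omega$ in the complex span of $\mathcal F(v,J)$ satisfies*
$$\|P_\omega\|_\infty\le n^{O(1)},\qquad\mathbb E_{J,x}\big|e^{\mathrm i\omega v_J\cdot x_J}-P_\omega(x_J)\big|\le n^{-\kappa'}.$$

*Proof.* Let $\Lambda$ be the additive group $\pi\mathbb Z^n+\frac\pi2\mathbb Z\mathbf 1$. Every resonant vector lies within Euclidean distance $\frac\pi2\log n$ of $\Lambda$. For $\zeta\in\Lambda$, the function $e^{\mathrm i\zeta_J\cdot x_J}$ is a constant of modulus one times either $1$ or $\chi_J$.

*Generators.* Among the integers $\omega$ in the statement, choose a maximal set $\omega_1,\dots,\omega_\ell$ whose subset sums are all distinct. Then $2^\ell\le2\ell M+1$, so $\ell=O(\log n)$. By maximality, every such $\omega$ equals $\sum_a\epsilon_a\omega_a$ for some $\epsilon_a\in\{0,\pm1\}$.

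Choose vectors $\delta^a$ with $\omega_av\in\Lambda+\delta^a$ and $\|\delta^a\|_2\le\frac\pi2\log n$. Then
$$\omega v=\zeta+\delta,\qquad\text{where }\zeta\in\Lambda\text{ and }\delta=\sum_a\epsilon_a\delta^a.$$
Put $\Delta_i=\sum_a|\delta^a_i|$. We have $|\delta_i|\le\Delta_i$ and $\|\Delta\|_2\le\log^3n$. None of these choices depends on $J$.

*Large and small coordinates.* Define
$$\tau_i=\min\Big(1,\frac{\Delta_i^2}{\rho\log^6n}\Big),\qquad Y=\sum_{i\in J}\tau_i.$$
Since $\sum_i\tau_i\le1/\rho$ and $2^{\tau_i}-1\le\tau_i$, inequality (5) gives $\mathbb E\,2^Y\le e$. Split $J$ into $U=\{i\in J:\tau_i=1\}$ and $V=J\setminus U$. Then
$$|U|\le Y,\qquad\|\Delta_V\|_2^2\le\rho Y\log^6n.$$

*The space.* Fix an integer $h\ge5k(\kappa'+1)/\gamma$. Let $\mathcal F(v,J)$ be spanned by all products of the following three factors:

- one of $1$ and $\chi_J$;
- a parity on a subset of $U$;
- a monomial of degree less than $h$ in the $\ell$ linear forms $\delta^a_V\cdot x_V$.

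Its dimension is at most $2\cdot2^Y(\ell+1)^h$, which has the required expectation.

*The approximation.* The event $Y>\log^2n$ has negligible probability, and on it we set $P_\omega=0$. Otherwise $\|\delta_V\|_2\le\sqrt\rho\,\log^4n\le n^{-\gamma/(5k)}$. In this case put $t=\delta_V\cdot x_V$ and
$$P_\omega=e^{\mathrm i\zeta_J\cdot x_J}\,e^{\mathrm i\delta_U\cdot x_U}\sum_{l<h}\frac{(\mathrm it)^l}{l!}.$$
This function lies in the complex span of $\mathcal F(v,J)$. Its pointwise error is at most $|t|^h/h!$. Since $|t|\le\sqrt n$, it is polynomially bounded. Khintchine's inequality gives
$$\mathbb E_x|t|^h/h!\le h^{h/2}\|\delta_V\|_2^h/h!\le\|\delta_V\|_2^h\le n^{-\kappa'-1}.$$
Adding the negligible contribution of the event $Y>\log^2n$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Generate $S$ as a uniform transversal of the random blocks of Section B.2. Then $S$ is a uniform $k$-set, independent of $X$. Put $B=n^\kappa$ and $v_j=w_j^0/\|w_j^0\|_1$, with $v_j=0$ if $w_j^0=0$.

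**Step 1: expand in frequencies.** By (1), every $B$-reachable network can be written as $f(x)=\sum_jg_j(v_j\cdot x,Xx)$, where
$$g_j(t,z)=\beta/r+u_j\sigma\big(c_j\|w_j^0\|_1t+\alpha_j\cdot z+b_j\big).$$
For every attainable value $z=Xx$, we have $|\alpha_j\cdot z|=|(w_j-c_jw_j^0)\cdot x|\le2nB$. Hence, on $[-1,1]$, the function $g_j(\cdot,z)$ is bounded by $G=6nB^2$ and is $G$-Lipschitz. Extend it by linear interpolation to a $2\pi$-periodic function with the same bounds.

Jackson's theorem states that a $2\pi$-periodic $G$-Lipschitz function is uniformly within $O(G/M)$ of a trigonometric polynomial of degree at most $M$. Take $M=\lceil n^2rG\rceil$. We obtain coefficients with $|a_{j\omega}(z)|\le2G$ such that, for all $x$,
$$\Big|f(x)-\sum_j\sum_{|\omega|\le M}a_{j\omega}(Xx)\,e^{\mathrm i\omega v_j\cdot x}\Big|\le\frac1n.$$

**Step 2: average outside $J$.** Let $\bar f=\mathbb E[f\mid x_J,z']$. Since $\chi_S$ depends only on $x_J$, Jensen's inequality gives $L_S(f)\ge L_S(\bar f)$. The conditioning fixes $Xx=X_Jx_J+z'$, so it fixes every coefficient $a_{j\omega}(Xx)$.

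Let $P_{j\omega}$ be given by Lemma 9 for $v_j$, and define
$$\tilde f=\operatorname{Re}\sum_{j,\omega:\ \omega v_j\text{ resonant}}a_{j\omega}(Xx)\,\varphi_{\omega v_j}(z')\,P_{j\omega}(x_J).$$
Since $|\varphi_\xi|\le1$, we have $|\bar f-\tilde f|\le\mathrm{Err}$ pointwise, where
$$\mathrm{Err}=\frac1n+2G\sum_{\text{nonresonant}}|\varphi_{\omega v_j}(z')|+2G\sum_{\text{resonant}}\big|e^{\mathrm i\omega(v_j)_J\cdot x_J}-P_{j\omega}(x_J)\big|.$$
This bound depends on neither $f$ nor $S$. The quantity $2Gr(2M+1)$ is polynomial in $n$ and does not depend on $\kappa'$. So, for a large enough constant $\kappa'$, Lemmas 8 and 9 give $\mathbb E_{J,X,x}\mathrm{Err}\le2/n$.

**Step 3: apply the dimension bound.** Let $\mathcal F=\sum_j\mathcal F(v_j,J)$ and $Z_a=X_{J_a}x_{J_a}$. Conditionally on $z'$, the vector $x_J$ is uniform. As a function of $x_J$, the function $\tilde f$ is then piecewise in $\mathcal F$ and is bounded by a fixed polynomial in $n$.

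Proposition 7(a) therefore applies for each value of $z'$, with $H=m\log(d+1)$ and $D=\dim\mathcal F$. Our choice of $d$ gives
$$\frac Hd\le n^{-\gamma/2}\log(n+1),\qquad\frac{\mathbb E_JD}{d^k}\le n^{-\gamma/2}(\log n)^{O(1)}.$$
Averaging over the blocks and $X$, and using concavity of the square root, we conclude that
$$\mathbb E_{S,X}\inf_fL_S(f)\ge1-n^{-\gamma/4}(\log n)^{O(1)}-\frac2n\ge1-n^{-\gamma/5}.\qquad∎$$

### B.4 Proof of Theorem 3

Use one neuron for each $k$-set $A$ and each pattern $z\in\{\pm1\}^A$. Its weight vector is $z$ padded with zeros, its bias is $\frac12-k$, and its output weight is $\chi_A(z)/(2r)$. Set $\beta=0$. This neuron is active exactly when $x_A=z$. Also $|f|<1$, so the hinge loss is linear at initialization.

In the first step, use learning rate $2^kr$ on $b$ and weight decay $3/(4k)$ on $W$. Set all other rates to zero. The bias of neuron $(A,z)$ increases by $\Delta_{A,z}/2$, where
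$$\Delta_{A,z}=\frac{2^k}m\sum_{i=1}^my_i\,\chi_A(z)\,\mathbf 1[(x_i)_A=z].$$
Its expectation is $\mathbf 1[A=S]$. By Hoeffding's inequality, all $r$ of these quantities are within $1/4$ of their expectations, except with probability at most $2r\exp(-m4^{-k}/32)\le0.01$.

After the step, the preactivation on inputs with $x_A=z$ equals $\Delta_{A,z}/2-1/4$. This lies in $[1/8,3/8]$ if $A=S$, and is negative otherwise. On all other inputs the preactivation is smaller by at least $2(1-\frac3{4k})\ge\frac12$, so it is negative. Thus each input $x$ activates only the neuron $(S,x_S)$, and still $|f|<1$.

In the second step, update only $u$, with learning rate $2^{k+7}$. Each pattern on $S$ has empirical frequency $2^{-k}\Delta_{S,z}\ge\frac34\,2^{-k}$. Every margin therefore becomes at least
$$2^{k+7}\cdot\tfrac34\,2^{-k}\cdot\big(\tfrac18\big)^2>1.\qquad∎$$

### B.5 Proof of Theorem 4

Auxiliary notation in this subsection is local. We take the derivative of the hinge loss at its kink to be zero.

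**Good samples.** For a large absolute constant $C$, the following three properties hold together with probability at least $0.99$.

1. The inputs, viewed as bit vectors, span $\mathbb F_2^n$.
2. Every possible value of $\mathbf 1_S\cdot x$ occurs in the sample.
3. There is a vector $\alpha\ge0$ with $\sum_i\alpha_iy_ix_i=\mathbf 1_S$ and $\sum_i\alpha_i\le8k$.

The first property fails with probability at most $2^{n-m}$, and the second with probability $o(1)$.

For the third, fix a unit vector $a$ and let $Z=\chi_S(x)\,a\cdot x$. Since $k\ge2$, we have $\mathbb EZ=0$. Also $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. By Hölder's inequality,
$$\frac1{2\sqrt3}\le\mathbb EZ_+\le\frac18+\sqrt{\Pr[Z>1/8]},$$
so $\Pr[Z>1/8]>1/40$. The $\epsilon$-net theorem (Blumer et al., 1989) states that, with probability at least $0.999$, a sample of size $O(n)$ meets every halfspace in $\mathbb R^n$ of probability at least $1/40$. On this event the convex hull of the vectors $y_ix_i$ contains the ball of radius $1/8$, and hence the point $\mathbf 1_S/(8k)$.

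On a good sample, Gaussian elimination finds $S$ and linear programming finds $\alpha$. Both are computed by Boolean circuits of polynomial size, with an exponent independent of $k$. Fix such circuits, and assume from now on that the sample is good.

**Initialization.** Let $K=4^n$ and $L=m(n+1)+2$. Let $G$ be a polynomial in $n$, chosen below. For $l=1,\dots,k+1$ and each choice of sign, use a neuron with
$$w_{\pm,l}=\pm\frac wK,\qquad b_{\pm,l}=Gl\pm\frac cK,\qquad u_{\pm,l}=\pm\frac1{(2k+2)G}.$$
Initially $w=(1,2,4,\dots,2^{n-1})$, $c=2^{-L-1}$ and $\beta=0$.

For the current example $(x,y)$, define the *register* $R=-y(w\cdot x+c)$. While $|R|<GK$, all neurons are active and
$$yf(x)=y\beta-\frac R{GK}.$$
Gradient steps on $W$ or $b$ then preserve the above form of the parameters.

**Instructions.** Let $|\theta|<GK$. First set $\beta$ to zero by weight decay. Now $yf(x)<1$, so a gradient step on $\beta$ with rate $1+\theta/(GK)$ gives
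$$yf(x)=1+\frac{\theta-R}{GK}.$$
A third step therefore has nonzero gradient exactly when $R>\theta$. Taking this step on $b$ or on $W$ implements, for any prescribed $a\ge0$, either of the following instructions:

- **(I1)** If $R>\theta$, subtract $a$ from $R$ by changing $c$.
- **(I2)** If $R>\theta$, add $ayx$ to $w$.

**Circuits from (I1).** Say that $R$ *holds the queue* of bits $d_1,\dots,d_q$ if
$$R=o+\sum_{l=1}^qd_l2^{-p_l},$$
where the offset $o$ and the integer positions $p_1<\dots<p_q$ do not depend on the data. We show how to remove the first $j\in\{1,2\}$ bits and append up to three bits that are arbitrary functions of them. The new bits occupy the positions directly after the last position used so far.

For a pattern $e\in\{0,1\}^j$, let $V_e=\sum_{l\le j}e_l2^{-p_l}$. Let $V'_e$ be the value of the bits to be appended for that pattern. Go through the nonzero patterns in decreasing order of $V_e$, and for each one execute
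$$\text{if }R\ge o+V_e,\text{ subtract }V_e-V'_e+V'_0.$$
The amount subtracted is positive. The difference $R-o$ lies on a known grid, so lowering the threshold by half a grid unit turns this into an instance of (I1).

The values $V_e$ are distinct multiples of $2^{-p_j}$, while the remaining and appended bits have total value less than $2^{-p_j}$. Hence the first instruction to fire is the one for the true pattern, and no later instruction fires. For the zero pattern, none fires. In every case $R$ now holds the new queue, with offset $o-V'_0$.

These operations can rotate the queue, swap neighbors, copy or delete a bit, and apply a NAND gate. They therefore evaluate any Boolean circuit with polynomial overhead. A final rotation places the outputs in consecutive positions. If all new positions are positive, the offset decreases by less than $1$ in total.

**Rounds.** The schedule is divided into rounds, each of which uses a single example. The vector $w$ will always be integral, with $\|w\|_1\le\Gamma:=9nkK$. Put $a_1=\Gamma$ and $a_{t+1}=a_t+2\Gamma+2$. We maintain the invariant that round $t$ begins with
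$$R=I+\varsigma\,2^{-p}N. \tag{6}$$
Here $I$ is an integer with $|I|\le a_t$, the sign $\varsigma$ is $\pm1$, and the *memory* $N$ is an integer with $1\le N<2^L$. The position $p\ge L+1$ does not depend on the data. In the first round, (6) holds with $I=-y_1w\cdot x_1$, $\varsigma=-y_1$ and $N=1$.

Relative to the offset $-a_t-2^{L-p}$, the register holds the binary digits of $I+a_t$, followed by those of $2^L+\varsigma N$. We can therefore compute a new memory $N'$ as any polynomial-size circuit of $(I,\varsigma,N)$. One further instruction, with a threshold low enough that it always fires, leaves
$$R=-a_t-2+2^{-p'}N'.$$
The round may end with one instruction (I2), with integer $a$, that fires exactly when the leading one of the $L$ bits of $N'$ equals $1$.

Let $w'$ be the resulting weight vector, and let $(x',y')$ be the next example. The register for that example has the form (6), with memory $N'$ and
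$$\varsigma=yy',\qquad I=-y'(w'\cdot x'-w\cdot x)-yy'(a_t+2). \tag{7}$$
Thus $|I|\le a_{t+1}$, and the invariant is preserved.

**Reading and writing.** The memory consists of a leading control bit, space for the whole sample, and a final bit equal to $1$.

In the first $m$ rounds, use the examples in order and leave $w$ unchanged. By (7), or by the initial values in the first round, the triple $(I,\varsigma,N)$ determines the new label and the number $w\cdot x$ for the new input. This number determines the input, because the entries of $w$ are distinct powers of two. The circuit stores the new example in memory.

Next, run one round on example $i$ for each $i\in[m]$ and each $0\le l<3n$. Its circuit computes $\alpha$ from the stored sample and sets the control bit to the $l$-th binary digit of $\lfloor K\alpha_i\rfloor$. Its final instruction conditionally adds $2^ly_ix_i$ to $w$.

Throughout these rounds, $\|w\|_1\le2^n+8nkK\le\Gamma$. At the end,
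$$\|w/K-\mathbf 1_S\|_1\le(2^n+mn)/K\le n^{-2}.$$

There are $O(n^2)$ rounds. Hence $|R|$, $|c|$ and all thresholds are at most $K$ times a polynomial in $n$. The sequence of instructions does not depend on $G$, so we may choose the polynomial $G$ to make all of these quantities at most $GK/n^2$. This justifies the implementation of the instructions.

**The output layer.** Use weight decay to set $\beta=0$ and to multiply $b$ by $1/G$. With $t=\mathbf 1_S\cdot x$, the hidden units are now uniformly within $2n^{-2}$ of the functions $\sigma(l\pm t)$.

Together with the constant function, these functions span $t$, and hence span $\sigma(t-j)$ for every odd $j\in[-k,k-1]$. The latter functions and the constant form a triangular basis on the $k+1$ possible values of $t$. So some output layer $(u^*,\beta^*)$ of norm $O_k(1)$ has margin $2$ on the ideal features, and therefore margin at least $1$ on the actual ones.

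Finally, cycle through the sample and train only $(u,\beta)$, with learning rate $1$. Each nonzero update increases the inner product with $(u^*,\beta^*)$ by at least $1$, and increases the squared norm by $O_k(1)$. As in the perceptron convergence theorem, there are only $O_k(1)$ nonzero updates. After $O_k(1)$ passes, all training margins are therefore at least $1$, and the output layer has norm $O_k(1)$.

Every input shares its value of $t$, and hence its label, with some training input. Its margin is thus at least $1-O_k(n^{-2})\ge1-1/n$. The total number of steps is polynomial in $n$, with an exponent independent of $k$. ∎
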